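# Global Stabilization of Fully Actuated Systems on Closed Manifolds under Arbitrarily Late Switching, with Application to Attitude Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid controllers overcome the topological obstruction to global stabilization by switching between feedback laws at the right moment. We determine what remains possible when a switching request cannot be withdrawn and takes effect after an arbitrary finite delay. The setting is a fully actuated kinematic system on a closed connected $n$-manifold, with a finite target, finitely many Lipschitz feedback modes, and additive disturbances. A controller is called delay-insensitive if, with one disturbance margin valid for all delays, it brings every state to a target point in a mode that stabilizes that point. We prove that three modes are necessary and sufficient on every such manifold, whatever the memory of the supervisor. We also prove that all modes can be almost globally stabilizing if and only if the manifold is simply connected and the target is one point. In attitude control, tolerating a late switch therefore requires a mode that is not almost globally stabilizing. For the centrally synergistic family of Tong and Cheng, the disturbance margin decays at least exponentially with the delay under every supervisor. Finally, we give an explicit three-mode controller for antipodal points on the $n$-sphere and extend it to global attitude tracking with known inertia.

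## I. Introduction

Pointing and attitude problems in robotics and spaceflight call for the global stabilization of a finite set on a compact manifold. The standard example is a pair of antipodal unit quaternions on $\mathbb S^3$, which represents one attitude in $\mathrm{SO}(3)$. No continuous state feedback achieves this [2], and discontinuous state feedback can be defeated by arbitrarily small noise [3].

Hybrid controllers avoid the obstruction by keeping several continuous feedback laws, or *modes*, and a supervisor that switches among them. In synergistic control [4]–[6], each mode descends a potential function. Near an undesired critical point, the supervisor changes to a mode with a lower potential. Montgomery and Sanfelice [7] showed that two modes suffice for a point target on every closed connected manifold.

These designs rely on the switch. Tong and Cheng [1] examined what happens when it fails. For antipodal points on $\mathbb S^n$, they constructed a *centrally* synergistic family, in which every mode stabilizes the target by itself. A stuck switch is then almost harmless. One would expect a late switch to be harmless too, since waiting for it amounts to being stuck for a while. Altın and Sanfelice [8] established robustness of hybrid systems to sufficiently short delays of their jumps. We know of no result that decides whether a global stabilizer on a closed manifold can have a robustness margin independent of the delay.

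The expectation is false. A switch is requested near an unstable equilibrium. While the request is pending, a tiny disturbance can carry the state anywhere along the unstable manifold, so the new mode may begin at one of its own bad states. Topology determines when this can be repeated forever.

For fully actuated kinematic systems, and with delay-insensitivity as in Definition 1, the contributions are threefold.

1. **Three modes are necessary and sufficient** on every closed connected manifold and for every finite target. With $k\ge3$ modes, $2\lceil\log_{k-1}(n+1)\rceil$ switches suffice. This count is optimal within a factor of two on tori and real projective spaces.
2. **Stuck switches and late switches impose conflicting requirements.** A delay-insensitive controller whose modes are all almost globally stabilizing exists exactly when the manifold is simply connected and the target is one point. For the family of [1], a disturbance exponentially small in the delay defeats every supervisor. One added mode repairs that family.
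3. **An explicit three-mode controller** solves the antipodal problem on $\mathbb S^n$ with a single undesired pair of stable equilibria. It yields a torque law for global attitude tracking that does not depend on the sign of the measured quaternion.

Several ideas are borrowed. We use Conley's chain recurrence [9] and its relation to reachability with small inputs [10]. Bounding the branching of an algorithm by a category invariant goes back to Smale [11] and, in motion planning, to Farber [12]. Keeping the state on a decision boundary is the argument of [3], and its repetition against an asynchronous supervisor resembles [13]. Our ranking condition is related to sequential composition of controllers [14]. The term "delay-insensitive" comes from asynchronous circuit design.

Section II fixes the model. Section III contains the obstructions and the general construction, and Section IV treats attitude tracking. Section V works through an example, Section VI concludes, and the longer proofs are in the Appendix.

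## II. Preliminaries and Problem Statement

### A. Notations and Lemmas

Throughout, $\mathcal M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge1$. Its Lusternik–Schnirelmann category $\operatorname{cat}\mathcal M$ is the least number of open sets, each contractible within $\mathcal M$, that cover it. One has $2\le\operatorname{cat}\mathcal M\le n+1$. The upper bound is attained by tori and by $\mathbb{RP}^n$, including $\mathrm{SO}(3)=\mathbb{RP}^3$ [15].

Let $f$ be a Lipschitz vector field with flow $\phi^t$, and consider
$$\dot x=f(x)+d. \tag{1}$$
We write $|d|_\infty$ for the essential supremum of $|d|$ and put $\|d\|=\sup_t\int_t^{t+1}|d|$. The set of points reachable from $x$ with arbitrarily small disturbances is
$$\Omega(x)=\{y:\ \text{for every }\rho>0,\text{ a solution of (1) with }|d|_\infty\le\rho\text{ goes from }x\text{ to }y\}.$$
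For a set $E$, let $\Omega(E)=\bigcup_{x\in E}\Omega(x)$.

An *$\varepsilon$-chain* is a sequence $x_0,\dots,x_l$, $l\ge1$, with $\operatorname{dist}(\phi^{t_i}(x_{i-1}),x_i)<\varepsilon$ for some $t_i\in[1,2]$. A *chain class* is a maximal nonempty set in which every point can be joined to every point by $\varepsilon$-chains for all $\varepsilon>0$. Chain classes are compact, invariant and disjoint, and each $\omega$-limit set lies in one of them [9]. An asymptotically stable equilibrium, or *sink*, is a class by itself. For the gradient of a Morse–Bott function, the classes are the components of the critical set.

The next lemma collects standard properties of $\Omega$. A proof is included in Appendix A.

**Lemma 1.** The following statements hold.

1. The relation $\Omega$ is transitive and has a closed graph. Moreover, $\Omega(x)=\phi^{[0,t]}(x)\cup\Omega(\phi^t(x))$ for $t\ge0$. If $x$ lies in a chain class $C$, then $C\subseteq\Omega(x)$.
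2. Let $E$ be compact and $O\supseteq\Omega(E)$ be open. There are a neighborhood $O'$ of $E$ and $\rho>0$ such that every solution from $O'$ with $\|d\|\le\rho$ stays in $O$.
3. For each $\rho>0$ there is $D$ such that, for all $x$, every $y\in\Omega(x)$ can be reached from $x$ within time $D$ with $|d|_\infty\le\rho$.
4. If $x$ lies in the basin of a sink $a$, then $\Omega(x)=\phi^{[0,\infty)}(x)\cup\{a\}$.
5. Let $f$ be the gradient of a Morse function for some metric. If a compact, forward invariant set $S$ contains the unstable manifold of each of its equilibria, then $\Omega(S)=S$.

A *Morse–Smale field* will mean the negative of a gradient-like field of a Morse function, in the sense of [17], whose stable and unstable manifolds meet transversally [16]. The *index* of an equilibrium is the dimension of its unstable manifold. Put
$$S^j=\bigcup_{\operatorname{ind}c\le j}W^u(c),\qquad Z^i=\bigcup_{\operatorname{ind}c\ge i}W^s(c).$$
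These sets are compact. The set $S^j$ is a finite union of submanifolds of dimension at most $j$. Likewise, $Z^i$ and $S^j\cap Z^i$ are finite unions of submanifolds of dimension at most $n-i$ and $j-i$. Apply Lemma 1.5 to $S^j$, and to the union of $S^{i-1}$ with the forward orbit of a point $y\notin Z^i$. This gives
$$\Omega(S^j)=S^j,\qquad y\notin Z^i\ \Rightarrow\ \text{every equilibrium in }\Omega(y)\text{ has index}<i. \tag{2}$$

### B. Problem Formulation

Let $\mathcal A\subset\mathcal M$ be a nonempty finite target. The plant is fully actuated, so any vector field is an admissible feedback. A *family of modes* consists of $k$ Lipschitz vector fields $f_q$, $q\in\mathbb Q$, and the closed loop is
$$\dot x=f_q(x)+d. \tag{3}$$
A subscript $q$ on $\phi$, $\Omega$, $S^j$ or $Z^i$ refers to $f_q$. Let $\mathcal A_q$ be the set of points of $\mathcal A$ that are sinks of $f_q$, and let $B_q$ be the union of their basins. Put
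$$\mathcal B=\{(a,q):q\in\mathbb Q,\ a\in\mathcal A_q\}.$$
The family is *central* if $\mathcal A_q=\mathcal A$ for all $q$. A mode is *almost globally stabilizing* if $\mathcal A_q=\mathcal A$ and $B_q$ is dense.

A *supervisor* is any causal rule that observes $(x,q)$ and, when no request is pending, may request a mode $p\ne q$. It may have exact measurements and unlimited memory. A request cannot be withdrawn. After an arbitrary finite delay, during which $f_q$ keeps acting, the switch $q^+=p$ occurs. An *execution* is a maximal evolution of this system for some initial pair $(x,q)$, disturbance and sequence of delays. No request is pending initially.

**Definition 1.** A controller, consisting of modes and a supervisor, is *delay-insensitive* if there is $\rho>0$ such that every execution with $|d|_\infty\le\rho$ and $d(t)\to0$ exists for all $t\ge0$ and satisfies $(x(t),q(t))\to\mathcal B$. It *uses at most $N$ switches* if each of these executions does.

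**Remark 1.** The definition is deliberately weak, which strengthens the impossibility results. The controllers constructed below also have the uniform properties in Proposition 2. Requiring convergence to $\mathcal B$ excludes resting at a target point that is unstable for the active mode, which causes unwinding. For a central family it simply means $x(t)\to\mathcal A$. The fault simulated in [1] is different: there the switch is blocked for a while and the decision is then made afresh. Our results do not contradict that study.

**Problem 1.** Find the least number of modes of a delay-insensitive controller, and decide when all of its modes can be almost globally stabilizing.

The second problem concerns a rigid body with known inertia $J$, torque $\tau$ and disturbance torque $Jw$:
$$\dot Q=\tfrac12\Lambda(Q)\omega,\qquad J\dot\omega=-\omega\times J\omega+\tau+Jw,\qquad \Lambda(Q)=\begin{bmatrix}-\epsilon^\top\\ \eta I+\epsilon^\times\end{bmatrix}. \tag{4}$$
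Here $Q=(\eta,\epsilon)\in\mathbb S^3$, and $\mathcal R(Q)$ denotes its rotation matrix. Let a reference satisfy $\dot Q_d=\frac12\Lambda(Q_d)\omega_d$ with $\omega_d$ continuously differentiable. Put $\tilde Q=Q_d^{-1}\odot Q$, $\bar\omega_d=\mathcal R(\tilde Q)^\top\omega_d$ and $\tilde\omega=\omega-\bar\omega_d$. The torque
$$\tau=\omega\times J\omega+J\bigl(\mathcal R(\tilde Q)^\top\dot\omega_d-\tilde\omega\times\bar\omega_d+u\bigr) \tag{5}$$
gives the error dynamics $\dot{\tilde Q}=\frac12\Lambda(\tilde Q)\tilde\omega$, $\dot{\tilde\omega}=u+w$. Let $\mathbf i$ be the identity quaternion. As in [1], a controller is *consistent* if it is unchanged when $Q$ is replaced by $-Q$.

**Problem 2.** Design a consistent controller that drives $(\tilde Q,\tilde\omega)$ to $\{(\pm\mathbf i,0)\}$ from every initial condition, for all switching delays, with a disturbance margin independent of the delays.

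## III. Main Results

We first show what cannot be done. We then give the condition that replaces synergy when switches are late, and finally construct families that satisfy it.

### A. Obstructions Caused by Late Switching

Both obstructions rest on the following observation.

**Lemma 2.** Let $L_q\subseteq\mathcal M\setminus B_q$ be forward invariant under $f_q$ for each $q$. Suppose that these sets are not all empty and that
$$\Omega_q(x)\cap L_p\ne\emptyset\qquad\text{for all }x\in L_q,\ p\ne q. \tag{6}$$
Then, for every supervisor and every $\rho>0$, some execution with $|d|_\infty\le\rho$ and $d(t)\to0$ has $x(t)\notin B_{q(t)}$ at arbitrarily large times. If $d(t)\to0$ is not required, the delays can be bounded by a number that depends only on the modes and on $\rho$.

*Proof.* Start in a nonempty $L_q$ and apply $d=0$. If no request is ever made, the state stays in $L_q$. When the $i$-th request, say for mode $p$, is made, wait one time unit. Then use (6) to steer to $L_p$ with $|d|_\infty\le\rho/i$, and execute the switch on arrival. Repeat. For the last claim, use the bound $\rho$ each time and apply Lemma 1.3. ∎

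Each $B_q$ is an open set containing $\mathcal A_q$. These executions therefore return again and again to a distance from $\mathcal B$ that does not shrink with $\rho$. The next two theorems are proved in Appendices B and C.

**Theorem 1.** Every delay-insensitive controller has $k\ge3$ modes. If it uses at most $N$ switches, then
$$(k-1)^N\ge\operatorname{cat}\mathcal M.$$

**Theorem 2.** No supervisor is delay-insensitive in either of the following cases, regardless of the number of modes.

1. Every mode is almost globally stabilizing, and either $\mathcal M$ is not simply connected or $\mathcal A$ has at least two points.
2. $\mathcal M$ is not simply connected, and every mode has a sink, not necessarily in $\mathcal A$, whose basin is dense.

For the usual gradient designs, moderate delays already do the damage. The proof is in Appendix C.

**Proposition 1.** In case 1 of Theorem 2, suppose that $f_q=-\nabla U_q$ for smooth Morse–Bott functions $U_q$. There is $c>0$ with the following property. For every $\rho\in(0,\frac12]$, every $D\ge c\log(1/\rho)$ and every supervisor, some execution with $|d|_\infty\le\rho$ and all delays equal to $D$ has $x(t)\notin B_{q(t)}$ at arbitrarily large times.

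**Remark 2.** Theorem 1 covers the two modes of [7] and the kinematic form of the quaternion law in [4]. Proposition 1 covers the family of [1, Thm. 2]. Each potential there is a quadratic form on $\mathbb S^n$ composed with a local diffeomorphism, so it is Morse–Bott. Its Hessian has a negative direction at every critical point outside the target, so $B_q$ is dense. Hence, for large $D$, a disturbance of size $e^{-D/c}$ defeats every supervisor for that family, even one that knows the delay $D$ exactly.

### B. Delay-Synergistic Control

Ordinary synergy compares the modes at an undesired critical point. With late switching, the comparison must hold at every point to which the state may drift from there.

Suppose that each mode has finitely many chain classes. A class of $f_q$ is *undesired* unless it is a point of $\mathcal A_q$. Classes of different modes are regarded as distinct.

**Definition 2.** The family is *delay-synergistic* if each undesired class $C$ of each mode $q$ can be given a real *rank* and a mode $p(C)\ne q$ such that every undesired class of mode $p(C)$ that meets
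$$\Omega_{p(C)}\bigl(\Omega_q(C)\bigr)$$
has smaller rank than $C$.

For $\alpha>0$, consider the following supervisor. It needs to know only the state, the active mode, and whether a request is pending.

> **(S)** In mode $q$, with no request pending, the request $p(C)$ must be issued if $\operatorname{dist}(x,C)\le\alpha$ for an undesired class $C$ of $f_q$. It may be issued if $\operatorname{dist}(x,C)\le2\alpha$. No other requests are made.

The slack between the two thresholds accommodates measurement errors up to $\alpha/2$. The next proposition is proved in Appendix D.

**Proposition 2.** Suppose that each mode has finitely many chain classes. A delay-insensitive supervisor exists if and only if the family is delay-synergistic. In that case, let the rank take $N$ values. For every sufficiently small $\alpha$ there are $\rho,T>0$ such that every execution of (S) with $\|d\|\le\rho$ has the following properties, for all delays.

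1. There are at most $N$ requests.
2. Within time $T$ after the start or after a switch, either a request is issued, or the state enters the $\alpha$-neighborhood of $\mathcal A_q$ and stays there with no further requests.
3. In the final mode, $\limsup_{t\to\infty}\operatorname{dist}(x,\mathcal A_q)\le\varepsilon$ whenever $\limsup_{t\to\infty}\int_t^{t+1}|d|<\rho_\varepsilon$. Here $\varepsilon>0$ is arbitrary, and $\rho_\varepsilon>0$ does not depend on the execution.

Moreover, $\mathcal B$ is stable when $d=0$.

### C. Construction of a Delay-Synergistic Family

The main tool is a mode whose job is to hold the state near wherever it happens to be. The supervisor can then make a decision that stays valid for as long as the switch takes. Such a mode is built in Appendix E.

**Lemma 3 (parking mode).** For every $\beta>0$ there is a Morse–Smale field $f_0$ such that every point of $\mathcal A$ is a sink and, for every $x$, the set $\Omega_0(x)$ lies in the open ball of radius $\beta$ about $x$.

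We combine one parking mode with $k-1$ gradient modes in general position. The proof is in Appendix F.

**Theorem 3.** The following statements hold.

1. For every $\mathcal M$, every $\mathcal A$ and every $k\ge3$, there is a central, delay-synergistic family of $k$ smooth modes whose rank takes at most $2\lceil\log_{k-1}(n+1)\rceil$ values.
2. If $\mathcal M$ is simply connected and $\mathcal A$ is one point, there is such a family with $k=3$ in which every basin $B_q$ has full measure.

Theorems 1–3 and Proposition 2 together solve Problem 1.

**Corollary 1.** For system (3) on any closed connected manifold, with any nonempty finite target, the least number of modes of a delay-insensitive controller is three. Its modes can all be almost globally stabilizing if and only if $\mathcal M$ is simply connected and $\mathcal A$ is one point. If $\operatorname{cat}\mathcal M=n+1$, the least worst-case number of switches with $k\ge3$ modes lies between $\lceil\log_{k-1}(n+1)\rceil$ and twice that number.

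A parking mode also repairs existing designs, including that of [1]. The proof is in Appendix G.

**Proposition 3.** Let $U_q\ge0$ be finitely many smooth Morse–Bott functions that vanish exactly on $\mathcal A$. Suppose that they are centrally synergistic: for some $\delta>0$, one has $U_q-\min_pU_p>\delta$ at every critical point of $U_q$ outside $\mathcal A$. Then the modes $-\nabla U_q$, together with a parking mode with sufficiently small $\beta$, form a delay-synergistic family.

## IV. Application to Attitude Tracking

The parking mode of Lemma 3 has many undesired sinks. For antipodal targets, one undesired pair is enough, and all three modes are polynomial.

### A. Three Explicit Modes on $\mathbb S^n$

Let $e_0,\dots,e_n$ be the standard basis of $\mathbb R^{n+1}$, and let $\mathcal A=\{\pm e_0\}$. Write $x=(\eta,\epsilon)$ and $\Pi(x)=I-xx^\top$. Choose $0<\lambda_1<\dots<\lambda_n<K$, and put $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\mathbf 1=(1,\dots,1)^\top$. For $\mathbb Q=\{-1,0,1\}$, define
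$$f_q(x)=\Pi(x)\begin{bmatrix}-q\,\mathbf 1^\top A\epsilon\\-A\epsilon\end{bmatrix}\quad(q=\pm1),\qquad f_0(x)=\Pi(x)\begin{bmatrix}K\eta(2\eta^2-1)\\-A\epsilon\end{bmatrix}. \tag{7}$$
For each $j=1,\dots,n$, assign requests and ranks as follows.

| Active mode | Undesired equilibria | Request | Rank |
|---|---|---|---|
| $q=\pm1$ | $\pm v_j^q$, where $v_j^q=(e_j+qe_0)/\sqrt2$ | $0$ | $2j$ |
| $0$ | unit vectors $\eta e_0+\epsilon_je_j$ with $\eta=0$ or $\eta^2=\frac12(1-\lambda_j/K)$ | $-1$ if $\eta\epsilon_j\ge0$, otherwise $1$ | $2j-1$ |

The following theorem is proved in Appendix H.

**Theorem 4.** The family (7) is central and is delay-synergistic with the requests and ranks in the table. The modes $\pm1$ are almost globally stabilizing, and the only undesired sinks of mode $0$ are $\pm e_1$.

**Remark 3.** The fields (7) are odd and the requests are even under $x\mapsto-x$, so the controller descends to $\mathbb{RP}^n$. For $n=3$, the pair $\pm e_1$ is a single attitude, a half-turn about the first axis. By Theorem 1, no mode can be removed. By Theorem 2, the three modes cannot all be made almost globally stabilizing.

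### B. Global Attitude Tracking

Take $n=3$ and $e_0=\mathbf i$. Define
$$\kappa_q(Q)=2\Lambda(Q)^\top f_q(Q),\qquad \Gamma_q(Q)=\tfrac12\,\mathrm D\kappa_q(Q)\Lambda(Q).$$
For a gain $g>0$, apply the torque (5) with
$$u=\Gamma_q(\tilde Q)\tilde\omega-g\bigl(\tilde\omega-\kappa_q(\tilde Q)\bigr). \tag{8}$$
The mode is selected by (S), applied to $\tilde Q$ with a sufficiently small $\alpha$.

The next proposition, proved in Appendix I, solves Problem 2. It also shows that the obstruction of Theorem 2 persists when disturbances enter only through the torque.

**Proposition 4.** The following statements hold.

1. The controller (5), (8), (S) is consistent. Given $\bar w>0$, let $g$ be sufficiently large. Then every execution with $|w|_\infty\le\bar w$ exists for all time and has finitely many switches. At most seven occur after a time determined by $|\tilde\omega(0)|$. If $w(t)\to0$, then $(\tilde Q,\tilde\omega)$ converges to $(\mathbf i,0)$ or $(-\mathbf i,0)$. Both points are stable when $w=0$.
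2. Consider finitely many locally Lipschitz torque laws $\tau_q(Q,\omega)$ for (4). Suppose that each undisturbed closed loop is forward complete and has $(\pm\mathbf i,0)$ as sinks whose basins have dense union. Then, for every supervisor and every $\rho>0$, some execution with $|w|_\infty\le\rho$ and $w(t)\to0$ fails to converge to $\{(\pm\mathbf i,0)\}$.

## V. An Example

Take $n=1$ in (7), and write $x=(\cos\vartheta,\sin\vartheta)$ with $\vartheta$ modulo $\pi$. Mode $1$ has its source at $\pi/4$, and mode $-1$ has its source at $3\pi/4$. With immediate switching, these two modes suffice, because each carries the source of the other to the target.

Now let the switch be late. At $\pi/4$ in mode $1$, the supervisor requests mode $-1$. A small push sends the state toward $\pi$, and the switch occurs just as it passes $3\pi/4$. The supervisor must then request mode $1$. Another small push sends the state toward $0$, and the switch occurs at $\pi/4$. The cycle repeats forever, with pushes that tend to zero.

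Mode $0$ places a sink at $\pi/2$, between the two sources. From any equilibrium of this mode, the state stays close to $[0,\pi/2]$ or to $[\pi/2,\pi]$ indefinitely. The first interval lies in the basin of mode $-1$, and the second lies in the basin of mode $1$. The next request is therefore correct whenever it is executed.

## VI. Conclusion

For fully actuated kinematic systems on closed manifolds, insensitivity to switching delays takes exactly three modes. Unless the manifold is simply connected and the target is one point, it also takes a mode that is not almost globally stabilizing. In attitude control, one deliberately placed undesired stable attitude is enough. The factor of two in the number of switches remains open, as does the extension to underactuated systems.

## Appendix

### A. Proof of Lemma 1

Let $z$ be at distance $\delta$ from $\phi^1(x)$, and let $\gamma:[0,1]\to\mathcal M$ be a shortest geodesic from $\phi^1(x)$ to $z$. The curve $s\mapsto\phi^{s-1}(\gamma(s))$ goes from $x$ to $z$ and solves (1) with $|d|_\infty\le c\delta$, where $c$ depends only on $f$. We call it a *pulse*.

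Using pulses, every $\varepsilon$-chain can be traced by a solution with $|d|_\infty\le c\varepsilon$. This proves the claim about chain classes. Conversely, by Gronwall's inequality, cutting a solution into pieces of duration between $1$ and $2$ produces an $O(\|d\|)$-chain. We obtain the following principle.

> $(\ast)$ If a sequence of solutions has $\|d\|\to0$, initial points tending to $x$ and final points tending to $y$, then $y\in\Omega(x)$.

Indeed, if the durations have a bounded subsequence, then $y$ lies on the forward orbit of $x$. Otherwise there are $\varepsilon$-chains from $x$ to $y$ for every $\varepsilon$.

Transitivity is immediate. The closed graph and item 2 follow from $(\ast)$ and compactness. For the decomposition in item 1, let $y\in\Omega(x)$ lie off the forward orbit. The durations of the corresponding solutions tend to infinity as $\rho\to0$, and $(\ast)$ applies to their parts after time $t$.

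For item 3, choose $\varepsilon$ with $2c\varepsilon\le\rho$, and partition $\mathcal M$ into $m$ sets of diameter less than $\varepsilon$. Unless $y$ can be reached within unit time, there is an $\varepsilon$-chain from $x$ to $y$. From the current point $x_i$, pass directly to the last point of the chain that lies in the same set as $x_{i+1}$. Repeating this gives a $2\varepsilon$-chain with at most $m$ steps, so $D=2m$ works.

For item 4, let $S=\phi^{[0,\infty)}(x)\cup\{a\}$. It lies in $\Omega(x)$ because $\Omega(x)$ is closed. In both items 4 and 5, for small $\delta>0$, every point whose backward orbit stays within $\delta$ of $S$ belongs to $S$. In item 4 this holds because compact subsets of the basin are attracted uniformly. In item 5 the backward orbit converges to an equilibrium of $S$.

Suppose that $y\in\Omega(S)\setminus S$, and take such a $\delta<\operatorname{dist}(y,S)$. Solutions from $S$ to $y$ with $|d|_\infty\to0$ first reach distance $\delta$ from $S$ at times tending to infinity, since $S$ is forward invariant. A limit of these first points lies outside $S$, yet its backward orbit stays within $\delta$ of $S$. This is a contradiction. ∎

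### B. Proof of Theorem 1

Put $G_q^0=B_q$, and define recursively
$$H^j_{q,p}=\{x:\Omega_q(\phi_q^t(x))\subseteq G_p^j\text{ for some }t\ge0\},\qquad G_q^{j+1}=B_q\cup\bigcup_{p\ne q}H^j_{q,p}.$$
These sets are open because $\Omega_q$ has a closed graph. They increase with $j$, and the complement of $G_q^j$ is forward invariant under $f_q$.

*Step 1: a category bound.* For an open set $G$, let $\chi(G)$ be the least $m$ such that every compact subset of $G$ can be covered by $m$ open sets contractible in $\mathcal M$. The function $\chi$ is subadditive. On a disjoint union of open sets it is the maximum of the values, since $\mathcal M$ is path connected. We claim that
$$\chi(G_q^j)\le\max\{1,(k-1)^j\}. \tag{9}$$

The flow carries each compact subset of $B_q$ into small disjoint balls. Hence $\chi(B_q)\le1$, which is the case $j=0$.

The sets $\Omega_q(\phi_q^t(x))$ decrease with $t$ and contain $\phi_q^t(x)$. Thus a compact subset of $H^j_{q,p}$ is carried into $G_p^j$ by a single map $\phi_q^t$. This map is homotopic to the identity, so $\chi(H^j_{q,p})\le\chi(G_p^j)$.

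By Lemma 1.4, the basin of a point $a\in\mathcal A_q$ is contained in $H^j_{q,p}$ if $a\in G_p^j$, and is disjoint from it otherwise. Hence $G_q^{j+1}$ is the disjoint union of $\bigcup_{p\ne q}H^j_{q,p}$ and some whole basins. Therefore
$$\chi(G_q^{j+1})\le\max\Bigl\{1,\sum_{p\ne q}\chi(G_p^j)\Bigr\},$$
and (9) follows by induction.

*Step 2: the number of modes.* Let $L_q=\mathcal M\setminus\bigcup_jG_q^j$. If $x\in L_q$ and $p\ne q$, the compact set $\Omega_q(x)$ meets each of the nested compact sets $\mathcal M\setminus G_p^j$. It therefore meets $L_p$. By Lemma 2, delay-insensitivity forces every $L_q$ to be empty. By compactness, $G_q^j=\mathcal M$ for some $j$. Since $\operatorname{cat}\mathcal M\ge2$, inequality (9) gives $k\ge3$.

*Step 3: the number of switches.* Suppose that an execution starts in mode $q$ outside $G_q^N$. With $d=0$ it remains outside this set, and hence outside $B_q$. The supervisor must eventually request some mode $p$. If $N\ge1$, an arbitrarily small disturbance and a suitable delay then place the state outside $G_p^{N-1}$ at the switch.

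After $N$ such switches, the state is still outside the basin of the active mode, so one more switch is needed. A bound of $N$ switches thus implies $G_q^N=\mathcal M$, and (9) completes the proof. ∎

### C. Proofs of Theorem 2 and Proposition 1

Let $\mathcal S_q=\mathcal A$ in case 1. In case 2, let $\mathcal S_q=\{a_q\}$, where $a_q$ is the given sink. Lift all flows to the universal cover $\widetilde{\mathcal M}$. In either case, $\mathcal S_q$ has at least two lifts. Their basins are open and disjoint, and their union is dense.

Let $\widetilde L_q$ consist of the points each of whose neighborhoods meets at least two of these basins. Every other point has a neighborhood that meets exactly one basin, and we call the corresponding lifted sink its *$q$-label*. The label is locally constant and commutes with deck transformations. Consequently, a connected set containing points with different $q$-labels meets $\widetilde L_q$. In particular, $\widetilde L_q$ is nonempty.

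The set $\widetilde L_q$ is closed and invariant under deck transformations. It is forward invariant because the basins are. Its projection $L_q$ is therefore closed, nonempty and forward invariant. It is also disjoint from $B_q$, since density of the basins implies $\mathcal A_q\subseteq\mathcal S_q$.

We verify (6). Let $x\in L_q$ and $p\ne q$. In case 1, distinct lifts of $\mathcal S_q$ have distinct $p$-labels, namely themselves. In case 2, $a_q\in\Omega_q(x)$ by Lemma 1.1 and 1.4, so (6) holds if $a_q\in L_p$. If $a_q\notin L_p$, its distinct lifts have distinct $p$-labels, because deck transformations act freely. We may thus assume distinct labels in both cases.

Fix $\rho>0$ and a lift $\tilde x$. Pulses with $|d|_\infty\le\rho$ reach every point of a connected neighborhood $O$ of $\phi_q^1(\tilde x)\in\widetilde L_q$. This neighborhood meets two lifted basins. For large $t$, the connected set $\phi_q^t(O)$ therefore contains points with different $p$-labels, so it meets $\widetilde L_p$.

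Thus $L_p$ can be reached from $x$ in mode $q$ for every $\rho$. By $(\ast)$, condition (6) holds, and Lemma 2 proves Theorem 2. ∎

For Proposition 1, it suffices to reach $L_p$ from any $x\in L_q$ at time exactly $D$, and then to argue as in Lemma 2 without the initial wait. Let $\mathcal V$ be the finite set of critical values of $U=U_q$. The Morse–Bott lemma and compactness give $c_0>0$ with
$$|\nabla U|\ge h(U),\qquad h(s)=\sqrt{c_0\operatorname{dist}(s,\mathcal V)}.$$

Use a pulse to enter either of the two lifted basins that meet $O$. Then apply $d=-\rho\nabla U/|\nabla U|$. The state follows the same gradient line at a higher speed, and it reaches the sink within time
$$\int_{\min U}^{\max U}\frac{ds}{h(s)\,(h(s)+\rho)}=O\bigl(\log(1/\rho)\bigr).$$
Afterwards it can rest there.

For $D\ge c\log(1/\rho)$, the set reachable from $\tilde x$ at time $D$ with $|d|_\infty\le\rho$ thus contains two lifts of $\mathcal A$. This set is path connected: turning a disturbance off at a variable time joins its endpoint to $\phi_q^D(\tilde x)$. Hence the set meets $\widetilde L_p$. ∎

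### D. Proof of Proposition 2

*Sufficiency.* Let $C$ be an undesired class of mode $q$, and let $p=p(C)$. The compact set $\Omega_p(\Omega_q(C))$ has a neighborhood $O$ whose closure misses every undesired class of mode $p$ with rank at least that of $C$.

Apply Lemma 1.2 twice. For small $\|d\|$, solutions in mode $p$ from a neighborhood $O'$ of $\Omega_q(C)$ stay in $O$. Solutions in mode $q$ from a neighborhood $O''$ of $C$ stay in $O'$.

Choose $\alpha$ so small that, for every $C$, the closed $2\alpha$-neighborhood of $C$ lies in $O''$, while those of the excluded classes miss $O$. Then the classes that trigger successive requests have strictly decreasing ranks, whatever the delays. This proves item 1.

Require also that the closed $2\alpha$-neighborhoods of the classes of each mode be disjoint, and that the closed $\alpha$-ball about each $a\in\mathcal A_q$ lie in its basin. By Lemma 1.2 and 1.4, solutions with small $\|d\|$ from some open neighborhood $O_a$ of $a$ remain in that ball. They trigger no request.

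The sets $O_a$ and the open $\alpha$-neighborhoods of the undesired classes cover all $\omega$-limit sets of $f_q$. By compactness and Gronwall's inequality, every solution with small $\|d\|$ enters one of them within a uniform time $T$. This proves item 2.

Given $\varepsilon$, Lemma 1.2 provides a neighborhood of $a$ from which solutions with small $\|d\|$ stay within $\varepsilon$ of $a$. The nominal flow carries the closed $\alpha$-ball into this neighborhood in a uniform time, and so do sufficiently small perturbations of it. This proves item 3. Finally, $\mathcal B$ is stable because no request is made near it.

*Necessity.* Assign ranks in rounds. In round $m$, give rank $m$ to an unranked undesired class $C$ of mode $q$ if, for some $p\ne q$, all undesired classes of mode $p$ that meet $\Omega_p(\Omega_q(C))$ were ranked in earlier rounds. If every undesired class receives a rank, the family is delay-synergistic.

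Otherwise, let $L_q$ be the set of $x$ for which $\Omega_q(x)$ meets an undesired class of mode $q$ that is never ranked. These sets are not all empty. They are forward invariant by Lemma 1.1 and the invariance of chain classes, and they miss $B_q$ by Lemma 1.4. If $x\in L_q$, then $\Omega_q(x)\supseteq\Omega_q(C)$ for a class $C$ that is never ranked. By the ranking rule, $\Omega_q(C)$ meets $L_p$ for every $p\ne q$. Lemma 2 now applies. ∎

### E. Proof of Lemma 3

Embed $\mathcal M$ in a Euclidean space, with coordinate functions $y_1,\dots,y_m$. For $h>0$ and $s\in\mathbb R^m$, call the sets $\{y_i=s_i+lh\}$, $l\in\mathbb Z$, *walls*. Apply Sard's theorem to every map $(y_i)_{i\in I}$, $I\subseteq\{1,\dots,m\}$. For almost every $s$, no wall meets $\mathcal A$, and the differentials $dy_i$ of the walls through any one point are linearly independent.

By compactness, the same is true of the closed slabs $\{|y_i-s_i-lh|\le\varepsilon\}$ for small $\varepsilon<h/2$. Choose a metric in which $dy_i\perp dy_{i'}$ wherever slabs of two different coordinates $i,i'$ meet. Such inner products on the cotangent spaces exist locally by independence. The conditions are linear, so a partition of unity gives a global one.

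Let $w_i$ be a smooth function whose derivative is supported in the intervals defining the slabs and equals $(-1)^l$ at $s_i+lh$. Put $W=\sum_iw_i(y_i)$, and let $f_0=-\nabla W$ in the chosen metric. On the wall $\{y_i=s_i+lh\}$, orthogonality gives
$$dy_i(f_0)=-(-1)^l|dy_i|^2.$$

Thus $f_0$ crosses odd walls strictly upward and even walls strictly downward. Small disturbances cannot reverse these crossings. Every value of $y_i$ has an odd level strictly below it and an even level strictly above it, each within $2h$. Hence $|y_i(z)-y_i(x)|\le2h$ for all $z\in\Omega_0(x)$ and all $i$. For small $h$, this gives the required radius.

The crossing conditions survive $C^0$-small changes of the field, and they are unaffected by changes away from the walls. The function $W$ is constant near each point of $\mathcal A$. A $C^1$-small change therefore makes it a Morse function with local minima at all points of $\mathcal A$. Its critical points lie off the walls. Put the field in standard form near them, and perturb it to be Morse–Smale [16]. ∎

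### F. Proof of Theorem 3

Let $b=k-1$.

*Step 1: general position.* There is a Morse–Smale field whose sinks are exactly the points of $\mathcal A$. To obtain one, start from a Morse function with one local minimum, create further minima in cancelling pairs [17, §8], and move the minima onto $\mathcal A$ by a diffeomorphism.

Take any $b$ such fields. We claim that, after transporting them by diffeomorphisms arbitrarily close to the identity and equal to it near $\mathcal A$, the resulting fields $f_1,\dots,f_b$ satisfy
$$S_p^j\cap\bigcap_{p'=1}^bZ_{p'}^i=\emptyset\quad\text{if }j<bi,\qquad\quad S_p^j\cap Z_{p'}^i=\emptyset\quad\text{if }j<i. \tag{10}$$

Choose vector fields $X_l$ that vanish near $\mathcal A$ and span the tangent space along all the compact sets $Z^1$. Let $h_\theta$ be the time-one map of $\sum_l\theta_lX_l$. For small $\theta$, the map $\theta\mapsto h_\theta(z)$ is a submersion for every $z$ in these sets. Transport the $b$ fields with independent parameters.

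By parametric transversality [18], the strata in each intersection in (10) are in general position for almost all parameters. The first intersection combines $S_p^j\cap Z_p^i$, of dimension at most $j-i$, with $b-1$ sets of codimension at least $i$. Its expected dimension is at most $j-bi<0$. The second has expected dimension at most $j-i<0$. This proves (10).

*Step 2: ranks.* By (10) and compactness, there is $\beta>0$ with the following property. For all $p$ and $j$, each ball of radius $\beta$ centered on $S_p^j$ misses $Z_{p'}^{\lfloor j/b\rfloor+1}$ for some $p'$. Let $f_0$ be a parking mode for this $\beta$.

For an undesired equilibrium $c$ of $f_0$, choose the request $p\in\{1,\dots,b\}$ that minimizes the largest index of an equilibrium of $f_p$ in $\Omega_p(\Omega_0(c))$. Call this minimum $\nu(c)$. If $c\in\Omega_0(y)$, then $\Omega_0(c)\subseteq\Omega_0(y)$, which lies within $\beta$ of $y$. By (2),
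$$c\in\Omega_0(S_p^j)\quad\Longrightarrow\quad\nu(c)\le\lfloor j/b\rfloor. \tag{11}$$

Let $\ell(j)=\lceil\log_b(j+1)\rceil$. This is the number of base-$b$ digits of $j$, with $\ell(0)=0$. Thus $\ell(\lfloor j/b\rfloor)=\ell(j)-1$ for $j\ge1$.

Give $c$ the rank $2\ell(\nu(c))+1$. Give each equilibrium of index $j\ge1$ of a mode $p\ge1$ the rank $2\ell(j)$ and the request $0$.

A request from $c$ leads only to ranks at most $2\ell(\nu(c))$. By (2) and (11), a request from an equilibrium of index $j$ leads only to ranks at most $2\ell(j)-1$. Since $S_p^n=\mathcal M$, all ranks lie in $\{1,\dots,2\ell(n)\}$. This proves item 1.

*Step 3: the two gradient modes for item 2.* Let $b=2$, let $\mathcal A=\{r\}$, and let $\mathcal M$ be simply connected, so that $n\ge2$. We first arrange that
$$S_1^1\subset B_2. \tag{12}$$
If $n\le3$, then $\mathcal M$ is diffeomorphic to a sphere; for $n=3$ this is Perelman's theorem [19]. Use fields with just one source and one sink. Then $S_1^1=\{r\}$, and (12) holds.

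Let $n\ge4$, and let $\mathcal D\subset B_1$ be a small closed ball about $r$ on whose boundary $f_1$ points inward. Outside $\operatorname{int}\mathcal D$, the set $S_1^1$ consists of finitely many disjoint arcs with endpoints on $\partial\mathcal D$. The manifold $\mathcal M\setminus\operatorname{int}\mathcal D$ is simply connected. The arcs are therefore homotopic, relative to their ends, to disjoint arcs in a collar of $\partial\mathcal D$ contained in $B_1$.

Since $n\ge4$, a generic such homotopy is an isotopy. By isotopy extension [18], some diffeomorphism $h$ fixes $\mathcal D$ and carries $S_1^1$ into $B_1$. The field $f_2=(h^{-1})_*f_1$ then satisfies (12). In every dimension, (12) survives the small perturbations of Step 1.

*Step 4: removing the undesired sinks.* Choose $\beta$ as in Step 2, and take a parking mode $f_0$ for $\beta/2$. Transport it by a small generic diffeomorphism that fixes a neighborhood of $r$. It remains a parking mode for $\beta$, and the graph $S_0^1$ now misses $Z_1^2\cup Z_2^2$.

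This graph is connected, and its vertices are the sinks of $f_0$. Let $\mathcal T$ be a spanning tree. By rearrangement of critical points [16], [17, §4], the field $-f_0$ is gradient-like for a Morse function whose critical points in $\mathcal T$ lie below all the others. A sublevel set separating the two groups consists of $0$-handles joined by $1$-handles along a tree, so it is a ball.

The forward images of this ball shrink to $\mathcal T$. Hence there is a smooth closed ball $\mathcal N\supset\mathcal T$, disjoint from $Z_1^2\cup Z_2^2$, on whose boundary $f_0$ points strictly inward.

Identify $\mathcal N$ with the unit ball, with coordinate $z$ and with $r$ at the origin. Inside it, replace $f_0$ by $\psi f_0-(1-\psi)z$. Here $\psi$ is a cutoff with values in $[0,1]$ that equals $1$ near the boundary and is supported in a collar where $z^\top f_0<0$.

For the new field, $\mathcal N$ is a trapping region inside the basin of $r$. Its other chain classes are the old equilibria outside $\mathcal N$, all of positive index. The basin of $r$ therefore has full measure, as it does for $f_1$ and $f_2$.

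Until it enters $\mathcal N$, a disturbed solution of the new field is also a disturbed solution of the old one. Hence the new set $\Omega_0(y)$ lies in the union of $\mathcal N$ and the $\beta$-ball about $y$. Since $\mathcal N$ misses $Z_1^2\cup Z_2^2$, implication (11) still holds for $j\ge2$.

Use the requests and ranks of Step 2, except at the equilibria of index one of $f_1$ and $f_2$. Those of $f_1$ request mode $2$ and receive rank $1$. By (12), they lead to no undesired class. Those of $f_2$ request mode $1$ and keep rank $2$. By (10), $S_2^1$ misses $Z_1^2$, so they lead only to undesired classes of rank $1$. This proves item 2. ∎

### G. Proof of Proposition 3

Let $V=\min_pU_p$. A sublevel set of $U_p$ at a regular value traps all solutions of mode $p$ with small disturbances. Regular values are dense, so $U_p(z)\le U_p(y)$ for $z\in\Omega_p(y)$.

Consider the pairs $(y,z)$ such that $U_p(y)-V(y)\le\delta$ and $z\in\Omega_p(y)$ is an undesired critical point of $U_p$. They form a compact set. In each pair, $y$ is not critical, so Lemma 1.1 gives
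$$U_p(z)\le U_p(\phi_p^1(y))<U_p(y).$$
Hence there is $\gamma>0$ with $U_p(z)\le U_p(y)-\gamma$ for all such pairs and all $p$.

Choose $\beta$ so that every $U_p$ changes by less than $\frac12\min\{\delta,\gamma\}$ over a distance $\beta$. Give an undesired class $C$ of mode $p$ the rank $U_p(C)$, and let it request parking. Give an undesired parking equilibrium $c$ the rank $V(c)-\gamma/2$, and let it request a mode $p$ with $U_p(c)=V(c)$.

If $c\in\Omega_0(\Omega_p(C))$, then $V(c)<U_p(C)+\gamma/2$, so the rank decreases. In the other direction, let $y\in\Omega_0(c)$, and let $p$ be the mode requested at $c$. Then $U_p(y)-V(y)<\delta$. Every undesired class that meets $\Omega_p(y)$ therefore has rank at most $U_p(y)-\gamma<V(c)-\gamma/2$. ∎

### H. Proof of Theorem 4

Let $E_j=\mathbb S^n\cap\operatorname{span}(e_0,\dots,e_j)$.

*Case 1: the modes $q=\pm1$.* The flow is the normalization of a linear flow. In the coordinates $z=(\eta-q\mathbf 1^\top\epsilon,\epsilon)$, this linear flow is $\dot z=-\operatorname{diag}(0,A)z$. Thus $f_q$ is smoothly conjugate to the negative gradient of $\frac12\epsilon^\top A\epsilon$ on $\mathbb S^n$, by a map that preserves each $E_j$.

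The equilibria are the hyperbolic sinks $\pm e_0$ and the points $\pm v_j^q$, whose unstable manifolds lie in $E_j$. The basin $B_q$ is the complement of a hyperplane section. Every point of $E_j\setminus\{\pm v_j^q\}$ converges to an equilibrium in $E_{j-1}$. Lemma 1.5 gives $\Omega_q(E_j)=E_j$ and
$$y\in E_j\setminus\{\pm v_j^q\}\quad\Longrightarrow\quad\text{all equilibria in }\Omega_q(y)\text{ lie in }E_{j-1}. \tag{13}$$

*Case 2: mode $0$.* This field is the negative gradient of $\frac12\bigl(\epsilon^\top A\epsilon+K\eta^2(1-\eta^2)\bigr)$. Its components are $\dot x_i=(a_i-\bar a)x_i$, where
$$a_0=K(2\eta^2-1),\qquad a_i=-\lambda_i\ \ (i\ge1),\qquad \bar a=\sum_ia_ix_i^2.$$
The sign of each coordinate is therefore constant along orbits, and the field is symmetric under each coordinate reflection. At an equilibrium, all nonzero coordinates have the same $a_i$. This gives $\pm e_0$ and the points in the table.

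At $\pm e_0$, the eigenvalues are $-K-\lambda_i<0$. At an equilibrium with $\epsilon_j\ne0$, the eigenvalue in the direction $e_i$, $i\notin\{0,j\}$, is $\lambda_j-\lambda_i$. The remaining eigenvalue is $\lambda_j-K<0$ if $\eta=0$, and $4K\eta^2(1-\eta^2)>0$ otherwise.

All equilibria are thus hyperbolic, and the only sinks are $\pm e_0$ and $\pm e_1$. The unstable manifold of an equilibrium in $E_j$ lies in $E_j$. If the equilibrium has $\eta=0$, its unstable manifold also lies in $\{\eta=0\}$.

Together with the preservation of signs, this shows that $E_j$ and $E_j\cap\{\eta\ge0,\ \epsilon_j\ge0\}$ satisfy the hypothesis of Lemma 1.5. By symmetry, so do the other three quadrants of $E_j$.

*The ranks.* From $\pm v_j^q$, the request $0$ leads only to equilibria in $\Omega_0(E_j)=E_j$. The undesired ones have rank at most $2j-1$.

Now let $c$ be an equilibrium of mode $0$ with $\epsilon_j\ne0$, and let $q$ be its request. It lies in a quadrant of $E_j$ on which $q\eta\epsilon_j\le0$, and $\Omega_0(c)$ lies in the same quadrant. At $\pm v_j^q$ one has $q\eta\epsilon_j=\frac12$. By (13), this request leads only to undesired classes of rank at most $2j-2$. ∎

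### I. Proof of Proposition 4

*Item 1.* The maps $f_q$ and $\Lambda$ are odd, so $\kappa_q$ and $\Gamma_q$ are even. The requests are even as well, which proves consistency.

Put $e=\tilde\omega-\kappa_q(\tilde Q)$. Since $\Lambda\Lambda^\top=\Pi$ on $\mathbb S^3$, the dynamics between switches are
$$\dot{\tilde Q}=f_q(\tilde Q)+\tfrac12\Lambda(\tilde Q)e,\qquad \dot e=-ge+w. \tag{14}$$
Thus $\tilde Q$ solves (3) with $|d|=|e|/2$. Let $\rho$ be the margin given by Proposition 2 for the family (7), for which $N=6$.

Let $\bar\kappa$ bound the norms of all $\kappa_q$ and $\Gamma_q$, and take $g\ge2\max\{\bar\kappa,\bar w\}$. Under any switching,
$$\tfrac{d}{dt}|\tilde\omega|\le-\tfrac g2|\tilde\omega|+g\bar\kappa+\bar w.$$
So $\tilde\omega$ and $e$ are bounded. On every sufficiently short interval one has $\int|d|\le\rho$, and Proposition 2 allows at most seven switches there, counting one that may already be pending. Hence switches do not accumulate, and the execution exists for all time.

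After a time $t_0$ determined by $|\tilde\omega(0)|$, one has $|\tilde\omega|\le2\bar\kappa+2$, and so $|e|\le m:=3\bar\kappa+2$. On an interval without switches that begins at $t'\ge t_0$, equation (14) gives
$$|e(t)|\le m\exp(-g(t-t'))+\bar w/g.$$

Let $t_1\ge t_0$ be $t_0$ if no request is then pending, and the time of the pending switch otherwise. From $t_1$ until a seventh further request, there are at most seven such intervals. On this part of the execution,
$$\|d\|\le\frac{7m+\bar w}{2g},$$
which is at most $\rho$ for large $g$. By Proposition 2, the seventh request never occurs. The estimate therefore holds on all of $[t_1,\infty)$.

If $w\to0$, then $e\to0$ after the last switch. Proposition 2 gives $\tilde Q\to\pm\mathbf i$, and hence $\tilde\omega\to0$. Near the target no request is made, and the linearization of (14) is block triangular with Hurwitz diagonal blocks. This proves stability.

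*Item 2.* On $\mathbb S^3\times\mathbb R^3$, define $L_q$ from the two basins as in Appendix C. These sets are nonempty, closed and forward invariant, and they avoid a fixed neighborhood of the target.

The steering from $L_q$ to $L_p$ in Appendix C needs only that small disturbances reach, in unit time, a whole neighborhood of the nominal endpoint. This holds for torque disturbances. Any nearby final attitude and velocity are attained by an attitude curve that has the same initial state and is $C^2$-close to the nominal curve. Solving (4) for $w$ along this curve gives a small disturbance. The construction in the proof of Lemma 2 then yields the required execution. ∎

## References

[1] X. Tong and S. S. Cheng, "Global stabilization of antipodal points on $n$-sphere with application to attitude tracking," arXiv preprint, June 2023.

[2] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Systems & Control Letters*, vol. 39, pp. 63–70, 2000.

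[3] R. G. Sanfelice, M. J. Messina, S. E. Tuna, and A. R. Teel, "Robust hybrid controllers for continuous-time systems with applications to obstacle avoidance and regulation to disconnected set of points," in *Proc. American Control Conference*, 2006, pp. 3352–3357.

[4] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Automatic Control*, vol. 56, pp. 2555–2566, 2011.

[5] C. G. Mayhew and A. R. Teel, "Synergistic hybrid feedback for global rigid-body attitude tracking on SO(3)," *IEEE Trans. Automatic Control*, vol. 58, pp. 2730–2742, 2013.

[6] S. Berkane and A. Tayebi, "Construction of synergistic potential functions on SO(3) with application to velocity-free hybrid attitude stabilization," *IEEE Trans. Automatic Control*, vol. 62, pp. 495–501, 2017.

[7] R. Montgomery and R. G. Sanfelice, "Hybrid control, Morse theory and Ivan Kupka," book chapter, NSF Public Access Repository, no. 10594194.

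[8] B. Altın and R. G. Sanfelice, "Hybrid systems with delayed jumps: Asymptotic stability via robustness and Lyapunov conditions," *IEEE Trans. Automatic Control*, vol. 65, 2020.

[9] C. Conley, *Isolated Invariant Sets and the Morse Index*. American Mathematical Society, 1978.

[10] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[11] S. Smale, "On the topology of algorithms, I," *Journal of Complexity*, vol. 3, pp. 81–89, 1987.

[12] M. Farber, "Topological complexity of motion planning," *Discrete & Computational Geometry*, vol. 29, pp. 211–221, 2003.

[13] M. J. Fischer, N. A. Lynch, and M. S. Paterson, "Impossibility of distributed consensus with one faulty process," *Journal of the ACM*, vol. 32, pp. 374–382, 1985.

[14] R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, "Sequential composition of dynamically dexterous robot behaviors," *International Journal of Robotics Research*, vol. 18, pp. 534–555, 1999.

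[15] O. Cornea, G. Lupton, J. Oprea, and D. Tanré, *Lusternik–Schnirelmann Category*. American Mathematical Society, 2003.

[16] S. Smale, "On gradient dynamical systems," *Annals of Mathematics*, vol. 74, pp. 199–206, 1961.

[17] J. Milnor, *Lectures on the h-Cobordism Theorem*. Princeton University Press, 1965.

[18] M. W. Hirsch, *Differential Topology*. Springer, 1976.

[19] J. Morgan and G. Tian, *Ricci Flow and the Poincaré Conjecture*. American Mathematical Society, 2007.
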